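# A higher-order dual logarithmic barrier method that solves random matrix completion problems in logarithmically many iterations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a higher-order variant of the inexact dual logarithmic barrier method on the semidefinite relaxation of matrix completion. The matrix to be completed is a product of two independent Gaussian $n\times r$ factors, and $m\ge C_0n(r+\ln^3n)$ of its entries are sampled uniformly, where $C_0$ is an absolute constant. With high probability and in exact arithmetic, the method starts from $y=0$ and returns a feasible primal-dual pair with gap at most $\epsilon$ after $O(\ln(2n^2/m))$ iterations. This number is independent of $\epsilon$ and $r$, and it is bounded when a fixed fraction of the entries is known. An iteration requires $O(\ln(n/\epsilon))$ inexact solves with one Schur complement matrix. Each solve takes $O(\ln^3(n/\epsilon))$ conjugate gradient steps. With a partial Cholesky preconditioner built on a fixed fraction of randomly chosen columns it takes $O(\ln(n/\epsilon))$ steps, the constants (including $C_0$) then depending on that fraction. The proof shows that the central path continues analytically to a complex region much wider than the one given by the worst-case theory.

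**Keywords** Semidefinite programming · Dual logarithmic barrier method · Matrix completion · Average-case complexity · Preconditioning

**Mathematics Subject Classification** 90C22 · 90C51 · 65F10 · 60B20

## 1 Introduction

Let $B\in\mathbb R^{n\times n}$ be known on a set $\Omega$ of $m$ positions. With the $i$th position $(s,t)\in\Omega$ associate the number $b_i=2B_{st}$ and the symmetric matrix $A_i$ of order $2n$ which has ones in positions $(s,n+t)$ and $(n+t,s)$ and zeros elsewhere. The completion of least nuclear norm [7] is the off-diagonal block of a solution of the semidefinite programming (SDP) problem

$$\min\ I\bullet X\quad\text{s.t.}\quad A_i\bullet X=b_i,\ \ i=1,\dots,m,\qquad X\succeq0. \tag{1}$$

Its dual is

$$\max\ b^Ty\quad\text{s.t.}\quad \sum_{i=1}^m y_iA_i+S=I,\qquad S\succeq0. \tag{2}$$

The matrix $S$ is sparse. Bellavia, Gondzio and Porcelli [5] exploited this in a dual barrier method whose Newton steps are computed by conjugate gradients (CG) with a partial Cholesky preconditioner [4,12]. Their aim was to combine few iterations, low storage and cheap search directions, and they proved the bound $O(\sqrt n\ln(n/\epsilon))$ for a short-step version. Their long-step code behaves much better than this bound suggests. On random instances of (1), its Newton and CG counts do not grow as $m$ increases from 12,736 to 50,944 [5, Table 4].

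We prove that a dual barrier method can achieve such behaviour on instances of this kind. Up to scaling, the following is the generator used in [5,7].

**Random model.** $B=UV^T$, where $U,V\in\mathbb R^{n\times r}$ have independent $N(0,1/n)$ entries. The set $\Omega$ is independent of $B$ and uniform among the sets of size $m$.

We add higher-order terms to the Newton step, all computed with the same Schur complement. If $m\ge C_0n(r+\ln^3n)$, then with high probability and in exact arithmetic the resulting method:

- stops after $O(\ln(2n^2/m))$ iterations, whatever the accuracy $\epsilon$ (Theorem 2);
- needs $O(\ln(2n^2/m)\ln^4(n/\epsilon))$ products with Schur complement matrices in the whole run (Theorem 3(i));
- meets only linear systems whose condition number is bounded after partial Cholesky preconditioning on a fixed fraction of random pivots, where the bound and $C_0$ depend on that fraction (Theorem 3(ii)).

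The rank may range from one to a small multiple of $n$. For $r\ge\ln^3n$, the required sample size is a constant multiple of the number of degrees of freedom of $B$. On arbitrary, suitably scaled instances of (1) with $m\ge n$ the method keeps the bound $O(\sqrt n\ln(n/\epsilon))$ (Proposition 1).

Power series steps go back to [15,18], and the reuse of one factorization for several corrections is standard since [11,16]. The worst-case bounds for such methods do not fall below $\sqrt n$. The recent barrier of Song and Zhang [20] gives $\tilde O(\sqrt m)$ iterations, which is no gain here because $m\ge n$. The probabilistic analysis of Mizuno, Todd and Ye [17] anticipates smaller counts, but its assumption on the iterates is not derived from a distribution of the data. Smoothed analysis [10] controls the condition number and retains the square root. We are not aware of an earlier polylogarithmic iteration bound for an interior point method on matrix completion.

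Under strict complementarity the central path is analytic at its end point [13], and it is known in numerical continuation that nearby complex singularities govern the step length [21]. Our main task is to show that, in the random model, the singularities are far from the real axis except near one value of the barrier parameter (Theorem 1). Recovery of $B$ by (1) has been studied extensively, see [7,9,14,23]. Those results concern the end of the path, whereas we have to control all of it.

Section 2 introduces the barrier problem. The algorithm and its deterministic properties are given in Sect. 3. The central path is continued into the complex plane in Sect. 4, and the iteration bound follows in Sect. 5. Section 6 treats the linear algebra and Sect. 7 contains the conclusions.

**Notation** We put $\mathcal A(X)=(A_i\bullet X)_{i=1}^m$ and $\mathcal A^Tv=\sum_iv_iA_i$, so that $\mathcal A\mathcal A^T=2I$. Vectors of length $m$ are identified with $n\times n$ matrices supported on $\Omega$, and $P_\Omega$ sets the entries outside $\Omega$ to zero. Let $p=m/n^2$ and $d=m/n$. Vector norms are Euclidean, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\circ$ is the entrywise product. Transposition never includes complex conjugation. The letters $c,C$ denote positive absolute constants which may change from line to line, and $\asymp$ denotes equality up to such factors. Throughout, $n$ is sufficiently large.

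## 2 The dual barrier problem

We assume that $m\ge n$, $0<\epsilon\le1$ and $\|b\|\le8\sqrt n$. The last condition fixes the scale, and it holds in the random model whenever $\|U\|_2,\|V\|_2\le2$.

If $Y$ is the matrix identified with $y$, then

$$S(y)=I-\mathcal A^Ty=\begin{bmatrix}I&-Y\\-Y^T&I\end{bmatrix}.$$

Thus $y$ is strictly feasible exactly when $\|Y\|_2<1$. In that case $S\preceq2I$, $\|y\|\le\sqrt n$, and the upper right block of $S^{-1}$ is $Y+g(Y)$, where

$$g(Y)=\sum_{j\ge1}Y(Y^TY)^j .$$

The Hessian of $-\ln\det S(y)$ is the Schur complement $M$, given by $Mv=\mathcal A(S^{-1}(\mathcal A^Tv)S^{-1})$. It satisfies $\frac12I\preceq M\preceq2\|S^{-1}\|_2^2I$.

We parametrize the barrier term $\mu$ by $\theta\in[0,1)$:

$$\frac1\mu=t(\theta):=\frac{\theta}{p(1-\theta)} .$$

The central path is the case $e=0$ of the equation

$$\mathcal A(S(y)^{-1})=t(\theta)b+e,\quad\text{that is,}\quad P_\Omega(Y+g(Y))=t(\theta)P_\Omega B+\tfrac12e . \tag{3}$$

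By strict convexity of the barrier, (3) has at most one strictly feasible solution. The path starts from $y=0$ at $\theta=0$. We follow it up to the value $\theta_f\ge3/4$ defined by $t(\theta_f)=3n/\epsilon$. If $\theta\le\theta_f$ and $\|e\|\le1$, a strictly feasible solution of (3) satisfies

$$\|S^{-1}\|_2\le\operatorname{trace}S^{-1}=2n+y^T\mathcal A(S^{-1})\le27n^2/\epsilon . \tag{4}$$

## 3 The higher-order inexact dual barrier algorithm

Let $y$ satisfy (3) and consider a step from $\theta$ to $\theta+\alpha$. Write $t(\theta+\alpha\xi)=\sum_kt_k\xi^k$, where $t_k=\alpha^k/(p(1-\theta)^{k+1})$ for $k\ge1$. Along a curve $y(\xi)=y+\sum_{k\ge1}\xi^k\Delta y_k$ we have $S(y(\xi))^{-1}=\sum_k\xi^kQ_k$, with

$$Q_0=S^{-1},\qquad Q_k=S^{-1}\sum_{j=1}^k(\mathcal A^T\Delta y_j)Q_{k-j}. \tag{5}$$

The requirement $\mathcal A(S(y(\xi))^{-1})=t(\theta+\alpha\xi)b+(1-\xi)e$ therefore reads $M\Delta y_k=f_k$, where

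$$f_1=t_1b-e,\qquad f_k=t_kb-\mathcal A\Big(S^{-1}\sum_{j=1}^{k-1}(\mathcal A^T\Delta y_j)Q_{k-j}\Big),\quad k\ge2. \tag{6}$$

---
**Algorithm 1** The higher-order inexact dual barrier algorithm

1. Set $K=\lceil10\log_2(n/\epsilon)\rceil$, $\eta=n^{-3}$, $y=0$, $\theta=0$, $\alpha=1$.
2. Set $\alpha\leftarrow\min\{\alpha,\theta_f-\theta\}$ and $e=\mathcal A(S(y)^{-1})-t(\theta)b$.
3. For $k=1,\dots,K$, form $f_k$. If $\|f_k\|>2^K$, go to Line 6. Otherwise compute $\Delta y_k$ such that $e_k:=M\Delta y_k-f_k$ satisfies $\|e_k\|\le4^{-k}\eta$.
4. Set $y^+=y+\sum_{k=1}^K\Delta y_k$. Unless $S(y^+)\succ0$ and $\|\mathcal A(S(y^+)^{-1})-t(\theta+\alpha)b\|\le\eta$, go to Line 6.
5. (Accept.) Set $y\leftarrow y^+$, $\theta\leftarrow\theta+\alpha$, $\alpha\leftarrow2\alpha$. If $\theta=\theta_f$, stop. Otherwise go to Line 2.
6. (Reject.) Set $\alpha\leftarrow\alpha/2$ and go to Line 2.
---

Every trial step, accepted or rejected, counts as an iteration.

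**Lemma 1** *At termination let $\mu=\epsilon/(3n)$, let $e$ be the residual in (3), and put $X=\mu(S^{-1}-\frac12\mathcal A^Te)$. Then $X$ is strictly feasible for (1) and $I\bullet X-b^Ty\le\epsilon$.*

*Proof* Since $\mathcal A\mathcal A^T=2I$, we have $\mathcal A(X)=b$. Since $S^{-1}\succeq\frac12I$ and $\|e\|\le\eta$, we have $X\succ0$. The gap is $X\bullet S=\mu(2n+e^Ty)\le3n\mu$. $\square$

As in [5, Proposition 1], inexact solves amount to a perturbation of the primal right-hand side. Here the perturbation is the polynomial

$$e(\xi)=(1-\xi)e+\sum_{k=1}^Ke_k\xi^k,\qquad \|e(1)\|\le\eta/3,\qquad\|e(\xi)\|\le4\eta\ \text{ for }|\xi|\le2 .$$

**Lemma 2** *Suppose that for all $e_1,\dots,e_K$ allowed at Line 3 there is a function $y(\xi)$, holomorphic near the disc $|\xi|\le2$ and bounded by $2n$ on it, such that for $\xi\in[0,1]$ the point $y(\xi)$ is strictly feasible and*

$$\mathcal A(S(y(\xi))^{-1})=t(\theta+\alpha\xi)b+e(\xi).$$

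*Then the trial step is accepted.*

*Proof* Carry out Line 3 for the moment without the test on $\|f_k\|$. By uniqueness in (3), $y(0)=y$. The Taylor coefficients of $y(\xi)$ satisfy the recurrence $M\Delta y_k=f_k+e_k$, so the first $K$ of them are the computed directions. Cauchy's estimate gives $\|\Delta y_k\|\le2n2^{-k}$ and $\|y^+-y(1)\|\le2n2^{-K}$. By (4), $\|f_k\|\le Cn^5\epsilon^{-2}\le2^K$, so the omitted test is passed. Applying (4) to $y(1)$ we find that $S(y^+)\succ0$ and

$$\|\mathcal A(S(y^+)^{-1})-t(\theta+\alpha)b\|\le\eta/3+Cn^5\epsilon^{-2}2^{-K}\le\eta.\qquad\square$$

**Lemma 3** *Let $a:[0,\theta_f]\to(0,\frac12]$ be 1-Lipschitz, and suppose that no trial with $\alpha\le a(\theta)$ is rejected during the run. Then the number of iterations is*

$$O\Big(\int_0^{\theta_f}\frac{d\theta}{a(\theta)}+\ln\frac1{\min a}\Big).$$

*Proof* Every accepted step except the last has $\alpha\ge a(\theta)/2$. This is clear if it follows a rejection. Otherwise it is twice the previous accepted step $\alpha'$, and by induction $a(\theta)\le a(\theta-\alpha')+\alpha'\le3\alpha'$. Each such step contributes at least $1/3$ to the integral. An acceptance at most doubles $\alpha$, a rejection halves it, and rejections occur only when $\alpha>\min a$. This bounds the number of rejections. $\square$

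**Proposition 1** *On every instance satisfying the assumptions of Sect. 2, Algorithm 1 stops after $O(\sqrt n\ln(n/\epsilon))$ iterations.*

*Proof* Let $\mathcal P$ be the orthogonal projection onto the space of matrices $D=S^{-1/2}(\mathcal A^Tv)S^{-1/2}$, extended linearly to complex matrices. The equation $\mathcal A(S(y+v)^{-1})=\mathcal A(S^{-1})+w$ has the form

$$D=\hat w-\mathcal P(D^2(I-D)^{-1}),\qquad\|\hat w\|_F=\|M^{-1/2}w\|,$$

with $\hat w$ linear in $w$. For $\|\hat w\|_F\le1/8$ the right-hand side is a contraction of the complex ball $\|D\|_F\le1/4$. Hence the solution is holomorphic in $w$ and real for real $w$.

From $\|M^{-1/2}\mathcal A(S^{-1})\|\le\sqrt{2n}$ and $M\succeq\frac12I$ we get $(1+t(\theta))\|M^{-1/2}b\|\le C\sqrt n$. Take

$$w=(t(\theta+\alpha\xi)-t(\theta))b+e(\xi)-e.$$

Then $\|\hat w\|_F<1/8$ on $|\xi|\le2$ as soon as $\alpha\le a(\theta):=c(1-\theta)(\theta+p)/\sqrt n$. Apply Lemmas 2 and 3. $\square$

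## 4 Analytic continuation of the central path

In this section $U,V$ are as in the random model and every position belongs to $\Omega$ independently with probability $p$. We fix a sufficiently small constant $\gamma>0$ and assume that

$$\omega:=\sqrt{(r+\ln^3n)/d}\le\gamma^3 . \tag{7}$$

The constants $c,C$ do not depend on $\gamma$, and $n$ is large in terms of $\gamma$. "With high probability" means with probability at least $1-n^{-30}$.

We split $Y$ into a part of rank $r$ and a small remainder, and rewrite (3) as a fixed-point equation. The map is a contraction in the Frobenius norm as long as certain operator norms are small. Contraction makes the solution a Lipschitz function of $(U,V)$, and Gaussian concentration then keeps those operator norms small.

### 4.1 A scalar equation

The $r$ large singular values of $Y$ are governed by $h(\sigma)=\sigma+p\sigma^3/(1-\sigma^2)$. The function $\vartheta=h/(1+h)$ is an increasing bijection of $[0,1]$. Let $\chi$ be its inverse, and put $\varrho(x)=|x-\frac12|+\sqrt p$.

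**Lemma 4** *The function $\chi$ extends holomorphically to the union of the discs $|x-x_0|<c\varrho(x_0)$, $x_0\in[0,1]$, and $|\chi|,|\chi'|\le C$ there. Moreover, for $0<\sigma<1$,*

$$\Big|\frac{d\ln(1-\sigma)}{d\ln h(\sigma)}\Big|\le\frac C{\sqrt p}. \tag{8}$$

*Proof* Put $D=(1+\sigma)^2(1-\sigma)+p\sigma^3$ and $P=(1-p)(1-\sigma^2)^2+p(1+\sigma^2)$. Then

$$\vartheta'=P/D^2,\qquad2\vartheta-1=\big(p\sigma^3-(1-\sigma)^2(1+\sigma)\big)/D .$$

At $\sigma_0=1-s\in[0,1]$ we have $D\asymp s+p$ and $P\asymp s^2+p$. On the complex disc $|\sigma-\sigma_0|\le c(s+p)$ both change by a relative amount $O(c)$. For small $c$, therefore, $\vartheta'/\vartheta'(\sigma_0)$ stays within $1/4$ of one. So $\vartheta$ has a holomorphic inverse on a disc about $x_0=\vartheta(\sigma_0)$ whose radius is of order $(s^2+p)/(s+p)$.

This quantity dominates both $|2x_0-1|$ and $\sqrt p$, up to constants. The derivative of the inverse has order $(s+p)^2/(s^2+p)\le2$. The local inverses agree on real intervals and hence on overlaps. Finally, the left-hand side of (8) equals $\sigma(1+\sigma)(1-(1-p)\sigma^2)/P\le C(s+p)/(s^2+p)$. $\square$

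For $w$ near one and for $r\times r$ matrices $\Sigma$ near $I$ define

$$\varphi_x(w^2)=\frac1{xw}\,\chi\Big(\frac{xw}{1-x+xw}\Big),\qquad\Phi_x(\Sigma)=\Sigma\,\varphi_x(\Sigma^T\Sigma).$$

The singularity at $x=0$ is removable because $\chi(0)=0$. By Lemma 4 there is an absolute constant $c_1>0$ such that $\varphi$ and both its partial derivatives are bounded for $|x-x_0|\le2c_1\varrho(x_0)$ and $|w^2-1|\le6c_1\sqrt p$.

Let $\mathcal D$ be the union of the discs $|x-x_0|<c_1\varrho(x_0)$, $x_0\in[0,1]$. Expand $\varphi_x$ about one and apply Cauchy's estimate to the two derivatives. This gives

$$\|\Phi_x(\Sigma)\|_2\le C,\qquad\|\Phi_x(\Sigma)-\Phi_{x'}(\Sigma')\|_F\le C\big(\|\Sigma-\Sigma'\|_F+\sqrt r|x-x'|\big) \tag{9}$$

whenever $x,x'\in\mathcal D$, $|x-x'|\le n^{-2}$, and $\Sigma,\Sigma'$ are within $c_1\sqrt p$ of $I$ in operator norm.

### 4.2 The fixed-point equation

Let $W_{ij}=p^{-1}\mathbf 1_{(i,j)\in\Omega}-1$. For an $n\times r$ matrix $P$, let $P_{\mathcal I}$ consist of the rows in $\mathcal I$, and put

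$$|P|=\max\big\{\|P\|_2,\ p^{-1/2}\max_{\mathcal I}\|P_{\mathcal I}\|_2\big\}.$$

If $P$ is a left factor, like $U$, then $\mathcal I$ runs over the sets $\{i:(i,j)\in\Omega\}$, $j=1,\dots,n$. If it is a right factor, like $V$, then $\mathcal I$ runs over the sets $\{j:(i,j)\in\Omega\}$, $i=1,\dots,n$. Put $[P,Q]=\min\{|P|\,\|Q\|_F,\ \|P\|_F|Q|\}$. Working row by row or column by column we obtain

$$\|P_\Omega(PQ^T)\|_F\le\sqrt p\,[P,Q],\qquad\|(P_\Omega N)Q\|_F\le\sqrt p\,|Q|\,\|N\|_F, \tag{10}$$

and hence

$$\|W\circ(PQ^T)\|_F\le2p^{-1/2}[P,Q],\qquad\|(W\circ(PQ^T))Q'\|_F\le2[P,Q]\,|Q'|. \tag{11}$$

The transposed inequalities hold as well.

The parameters of the equation are $x\in\mathcal D$ and a complex matrix $R=P_\Omega R$ with $\|R\|_F<n^{-2}$. The unknown is $z=(E_1,E_2,N)\in\mathbb C^{n\times r}\times\mathbb C^{n\times r}\times\mathbb C^{n\times n}$, and $\|z\|$ is its Frobenius norm. With $\kappa=1-x$ and $\nu=\gamma^{3/2}/\sqrt p$, define

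$$\begin{aligned}
&F_1=U+\kappa E_1,\qquad F=F_1(F_1^TF_1)^{-1/2},\\
&G_1=V+\kappa E_2,\qquad G=G_1(G_1^TG_1)^{-1/2},\\
&\Sigma=(F_1^TF_1)^{1/2}V^TG,\qquad \beta=r/\operatorname{trace}\Sigma,\\
&\Lambda=E_1V^TGG^T+UE_2^T(I-GG^T),\\
&L=\beta^{-1}F\Phi_x(\beta\Sigma)G^T-\Lambda,\\
&\Xi=W\circ L+\nu P_\Omega N,\qquad Z=\Xi-\Lambda,
\end{aligned}$$

and

$$T(z)=\Big(\Xi G(V^TG)^{-1},\ \ \Xi^TF(U^TF)^{-1},\ \ \frac1\nu P_\Omega\Big[\frac R{\kappa+\beta x}-\frac{g(\beta xZ)}{\beta x}\Big]\Big).$$

We use $T$ under the following conditions. They guarantee that all these expressions are defined and holomorphic in $(z,x,R)$.

- **(C1)** $|U|,|V|\le2$ and $\|U^TU-I\|_2,\|V^TV-I\|_2\le\gamma$. Moreover, every $H=UP^T+QV^T$ satisfies $\|(W\circ H)V\|_F+\|(W\circ H)^TU\|_F\le\gamma^2(\|P\|_F+\|Q\|_F)$.
- **(C2)** $|E_1|,|E_2|\le\gamma$ and $\|N\|_F\le\sqrt r$.
- **(C3)** $\|\beta\Sigma-I\|_2\le\gamma\sqrt p$.
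- **(C4)** $\|\Xi\|_2\le\gamma$.

**Lemma 5** *Let $x\in(0,1)$, let $R$ be real, and let $z$ be a real fixed point of $T$ satisfying (C1)–(C4). Put*

$$\theta=\frac{\beta x}{1-x+\beta x},\qquad Y=\beta x(L+\Xi). \tag{12}$$

*Then $Y$ is the strictly feasible solution of (3) with $e=2\theta R$. With $\Sigma_Y=x\Phi_x(\beta\Sigma)$ it satisfies*

$$Y=F\Sigma_YG^T+\beta xZ,\qquad F^TZ=0,\qquad ZG=0, \tag{13}$$

$$g(Y)=t(\theta)B-\beta xL/p+g(\beta xZ). \tag{14}$$

*Proof* The matrix $Y=\beta xP_\Omega(L/p+\nu N)$ is supported on $\Omega$, and the first identity in (13) follows from the definitions. The first two components of $z=T(z)$ give $\Xi G=E_1V^TG$ and $F^T\Xi=F^TUE_2^T$. Hence $ZG=0$ and $F^TZ=F^TZ(I-GG^T)=0$.

Since $V^T(I-GG^T)=-\kappa E_2^T(I-GG^T)$, we have

$$F\Sigma G^T=F_1V^TGG^T=B+\kappa\Lambda .$$

A singular value $w$ of $\beta\Sigma$ corresponds to the singular value $\sigma=\chi(xw/(\kappa+xw))<1$ of $\Sigma_Y$, and $h(\sigma)=xw/\kappa$. As $\|Z\|_2\le C\gamma$, we get $\|Y\|_2<1$. We also get $\Sigma_Y+pg(\Sigma_Y)=(\beta x/\kappa)\Sigma$.

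Now $\beta x/\kappa=p\,t(\theta)$, so $pFg(\Sigma_Y)G^T=p\,t(\theta)B-\beta xL$. Together with (13) this is (14). Therefore

$$P_\Omega(Y+g(Y))=t(\theta)P_\Omega B+\beta x\nu N+P_\Omega g(\beta xZ).$$

By the third component of $z=T(z)$, the last two terms add up to $\theta R$. $\square$

To compare two sets of arguments with $|x-x'|\le n^{-2}$, put

$$\Delta=\|z-z'\|+\sqrt r|x-x'|,\qquad\Delta_0=\|U-U'\|_F+\|V-V'\|_F .$$

A matrix function is called $C$-Lipschitz if it changes by at most $C(\Delta+\Delta_0)$ in the Frobenius norm.

**Lemma 6** *The following estimates hold between any two points which satisfy the stated conditions.*

*(a) Under (C1)–(C2), $\beta\Sigma$ is $C$-Lipschitz and $|\beta-1|\le C\gamma$. If $\Delta_0=0$, then $|\beta-\beta'|\le C(r^{-1/2}\|z-z'\|+\gamma|x-x'|)$.*

*(b) Under (C1)–(C3), $L=UP_1^T+P_2V^T+E_1P_3^T$, where the $P_i$ are $C$-Lipschitz, $|P_1|\le C$ and $|P_2|,|P_3|\le C\gamma$. The matrices $\Xi$ and $Z$ are $Cp^{-1/2}$-Lipschitz.*

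*(c) Under (C1)–(C4),*

$$\|T-T'\|\le C\gamma^{1/2}\Delta+C\Delta_0+C\gamma^{-3/2}\|R-R'\|_F. \tag{15}$$

*The first two components of $T$ have Frobenius norm at most $C\gamma^{3/2}\sqrt r$, and the third at most $\sqrt r/2$.*

*Proof* Apart from $\Phi_x$, the $r\times r$ matrices in the definitions are formed from the Gram matrices of $(U\ E_1)$ and $(V\ E_2)$ by sums, products, and inverses and square roots of matrices within $C\gamma$ of $I$. They are therefore bounded and $C$-Lipschitz. The matrix $\Sigma$ depends on $(z,x)$ only through $\kappa E_1$ and $\kappa E_2$, and the normalized trace has Lipschitz constant $r^{-1/2}$. This proves (a).

By (9), $\Lambda$ and $L$ have the form $(U\ E_1)\,J\,(V\ E_2)^T$ with a bounded $C$-Lipschitz matrix $J$ of order $2r$. For $L$ take $P_1=VJ_{11}^T+E_2J_{12}^T$, $P_2=E_1J_{21}$ and $P_3=E_2J_{22}^T$. Then

$$\begin{aligned}L-L'={}&\big[U(P_1-P_1')^T+(P_2-P_2')V^T\big]\\&+\big[E_1(P_3-P_3')^T+(E_1-E_1')P_3'^T\big]\\&+\big[(U-U')P_1'^T+P_2'(V-V')^T\big].\end{aligned}$$

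The first inequality in (11) now gives (b). It also gives $\|Z\|_F\le C\sqrt{r/p}$.

Write $G_0=G(V^TG)^{-1}=(V+\kappa E_2)J_0$, where $J_0$ is bounded. The first component of $T$ changes by $(\Xi-\Xi')G_0+\Xi'(G_0-G_0')$. By (C4), the second term is at most $C\gamma(\Delta+\Delta_0)$. In the first term, the first bracket above contributes $C\gamma(\Delta+\Delta_0)$: use (C1) for the product with $V$ and (11) for the product with $E_2$. By (11), the second bracket contributes $C\gamma(\Delta+\Delta_0)$ and the third $C\Delta_0$. By (10), the change in $N$ contributes $C\nu\sqrt p\,\Delta=C\gamma^{3/2}\Delta$. The second component of $T$ is treated in the same way.

Since $\|Z\|_2\le C\gamma$, the function $g(aZ)/a=\sum_{j\ge1}a^{2j}Z(Z^TZ)^j$ has Lipschitz constant $C\gamma^2$ in $Z$ and $C\gamma^2\|Z\|_F$ in $a$. The scalar $a=\beta x$ changes by at most $Cr^{-1/2}(\Delta+\Delta_0)$. So for fixed $R$ the third component changes by at most

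$$C\nu^{-1}\gamma^2p^{-1/2}(\Delta+\Delta_0)=C\gamma^{1/2}(\Delta+\Delta_0).$$

This proves (15). The same inequalities give $\|\Xi V\|_F\le C\gamma^{3/2}\sqrt r$ and $\|\Xi E_2\|_F\le\gamma^2\sqrt r$, their transposed analogues, and the bound $C\gamma^{1/2}\sqrt r$ for the third component. $\square$

We shall also use a leave-one-out argument, a technique applied to matrix completion in [9]. For a line $\ell$, meaning a row or a column, let $\Omega^\ell$ and $W^\ell$ be obtained by deleting that line from $\Omega$ and setting it to zero in $W$. They define a norm $|\cdot|$, conditions (C1)–(C4) and a map $T^\ell$. None of these depends on the samples in line $\ell$. Inequalities (10), (11) and Lemma 6 hold for them with the same proofs.

### 4.3 Probabilistic estimates

With high probability every line contains $d(1+O(\omega))$ samples, by Chernoff's inequality, and $\|W\|_2\le C\sqrt{n/p}$, see [3]. We call such an $\Omega$ *regular*, and we fix one in this subsection. We use Schur's inequality $\|H\circ H'\|_2\le\|H\|_2\max_iH'_{ii}$ for $H,H'\succeq0$.

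**Lemma 7** *With high probability (C1) holds for $\Omega$ and for every $\Omega^\ell$, with $C\omega$ in place of $\gamma^2$.*

*Proof* For a fixed set $\mathcal I$ with $|\mathcal I|\ge d/2$, the standard bounds on Gaussian singular values give $\|(n/|\mathcal I|)V_{\mathcal I}^TV_{\mathcal I}-I\|_2\le C\omega$, and likewise for $U$. This proves the first part of (C1). It also gives $\|V^T\mathrm{Diag}(W_{i\cdot})V\|_2\le C\omega$ for all $i$, and hence $\|(W\circ(QV^T))V\|_F\le C\omega\|Q\|_F$. By symmetry it remains to bound the operator $\mathcal K:P\mapsto(W\circ(UP^T))V$.

We adapt the moment comparison of [3]. Fix $U$, let $v_j^T$ be the rows of $V$, and put $H_j=\mathrm{Diag}(W_{\cdot j})UU^T\mathrm{Diag}(W_{\cdot j})\succeq0$. Then

$$\mathcal K\mathcal K^T=\sum_jv_jv_j^T\otimes H_j,\qquad\sum_jH_j=(WW^T)\circ(UU^T).$$

With high probability the rows of $U$ have squared norm at most $C(r+\ln n)/n$. Hence $\|H_j\|_2\le a:=C/p$ and $\|\sum_jH_j\|_2\le aJ$, where $J=\lceil r+\ln n\rceil$.

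Let $\pi$ be a partition of $\{1,\dots,q\}$ into $|\pi|$ blocks. Summing over the sequences $(j_1,\dots,j_q)$ which are constant on each block, we have

$$\Big\|\sum H_{j_1}\cdots H_{j_q}\Big\|_2\le a^qJ^{|\pi|}. \tag{16}$$

This follows from a factorization in the spirit of [6]. A singleton block contributes the factor $\sum_jH_j$. Give every other block an auxiliary tensor factor $\mathbb R^n$ which holds its index $j$. Its first position then acts as the block row $(H_1\ \cdots\ H_n)$ and its last as the corresponding block column, each of norm at most $a\sqrt J$. Its other positions act as $\mathrm{Diag}(H_1,\dots,H_n)$, of norm at most $a$. The product of these $q$ operators is the sum in (16).

By Wick's formula,

$$\mathbb E\operatorname{trace}\prod_{k=1}^qv_{j_k}v_{j_k}^T=n^{-q}\sum_\pi c_\pi\mathbf 1[j\text{ is constant on the blocks of }\pi],$$

where $c_\pi\ge0$ depends only on $\pi$ and $r$. If $\Gamma$ is a standard Gaussian $J\times r$ matrix, then (16) and the same formula give

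$$\mathbb E\operatorname{trace}(\mathcal K\mathcal K^T)^q\le n(a/n)^q\sum_\pi c_\pi J^{|\pi|}=n(a/n)^q\,\mathbb E\operatorname{trace}(\Gamma^T\Gamma)^q .$$

Taking $q=\lceil\ln n\rceil$ and using Markov's inequality, we get $\|\mathcal K\|\le C\sqrt{aJ/n}\le C\omega$ with high probability. The argument applies equally to $W^\ell$, because $\|W^\ell\|_2\le\|W\|_2$. $\square$

Let $D_1,D_2$ be diagonal sign matrices and let $O$ be real orthogonal of order $r$. They act on the four types of matrices above by

$$U\mapsto D_1UO,\qquad V\mapsto D_2VO,\qquad\Sigma\mapsto O^T\Sigma O,\qquad N\mapsto D_1ND_2 .$$

Conditions (C1)–(C4) are invariant under this compact group, and all the maps of Sect. 4.2 are equivariant. A function of $(U,V)$ is called *admissible* if it is defined everywhere, equivariant and $C$-Lipschitz.

**Lemma 8** *For given admissible functions, the following bounds hold with high probability with respect to $(U,V)$.*

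*(i) For a factor $P$ and a fixed set of rows $\mathcal I$,*

$$\|P_{\mathcal I}\|_2\le C\big(r^{-1}\mathbb E\|P_{\mathcal I}\|_F^2\big)^{1/2}+C\omega\sqrt p .$$

*Every entry of $P$ has second moment at most $C/n$. In particular $|P|\le C$, and all rows of $P$ have norm at most $C\omega\sqrt p$.*

*(ii) A function of the type of $\Sigma$ is within $C\omega\sqrt p$ of a multiple of $I$ in operator norm.*

*(iii) For a left factor $P$ and a right factor $Q$, $\|W\circ(PQ^T)\|_2\le C\omega$.*

*(iv) A function of the type of $N$ which is supported on $\Omega$ has operator norm at most $C\sqrt p$.*

*Proof* We may treat real and imaginary parts separately. It suffices to prove the bounds in $L^q$ with $q\asymp\ln n$. A maximum of polynomially many variables then costs only a constant factor. Note that $\omega\sqrt p=((r+\ln^3n)/n)^{1/2}$.

(i) By equivariance, $\mathbb E\|P_{\mathcal I}u\|^2=r^{-1}\mathbb E\|P_{\mathcal I}\|_F^2$ for every unit vector $u\in\mathbb R^r$. Apply Gaussian concentration to $\|P_{\mathcal I}u\|$ on a $\frac12$-net of at most $5^r$ points. Sign changes show that $\mathbb EP=0$, so the Poincaré inequality bounds the second moments of the entries.

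(ii) The mean commutes with every $O$, so it is a multiple of $I$. Apply concentration to the associated bilinear form on a pair of nets.

For (iii) and (iv) we use two known inequalities. The first is the Maurey–Pisier inequality [19]. For a locally Lipschitz matrix function $H$ of a centred Gaussian vector, the $L^q$ norm of $\|H-\mathbb EH\|_2$ is at most $\pi/2$ times that of $\|\dot H\|_2$, where $\dot H$ is the derivative in the direction of an independent copy of the vector.

The second concerns a centred Gaussian $n\times n$ matrix $\Gamma$. Let $\sigma^2=\max\{\|\mathbb E\Gamma\Gamma^T\|_2,\|\mathbb E\Gamma^T\Gamma\|_2\}$, and let $v^2$ be the norm of the covariance matrix of its entries. Then $\mathbb E\|\Gamma\|_2\le2\sigma+C\sqrt{\sigma v}\ln^{3/4}n$ by [2]. With Gaussian concentration, the $L^q$ norm of $\|\Gamma\|_2$ is at most $C(\sigma+v\ln^{3/2}n)$. Both $\sigma$ and $v$ are monotone in the covariance.

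In both (iii) and (iv) the mean vanishes by sign symmetry. Given $(U,V)$, the derivative of an admissible function is Gaussian with covariance at most $(C/n)I$.

(iii) The derivative is $W\circ(\dot PQ^T)+W\circ(P\dot Q^T)$. Let $q_j^T$ be the rows of $Q$. For the first term, Schur's inequality and (11) give

$$\sigma^2\le\frac Cn\max\Big\{\max_i\sum_jW_{ij}^2\|q_j\|^2,\ \|(W^TW)\circ(QQ^T)\|_2\Big\}\le\frac Cp\max_j\|q_j\|^2,\qquad v^2\le\frac{C|Q|^2}d .$$

Now use (i). The second term is symmetric to the first.

(iv) Here $\sigma^2\le Cd/n=Cp$ and $v^2\le C/n$, while $\ln^3n\le d$. $\square$

### 4.4 Existence of the fixed point

**Lemma 9** *Fix $x\in\mathcal D$ and $R=0$. With probability at least $1-n^{-20}$, (C1) holds and there is a point $z^\circ$ which satisfies (C2)–(C4) with their right-hand sides halved and has $\|T(z^\circ)-z^\circ\|\le n^{-2}$.*

*Proof* A Lipschitz map defined on a subset of a Euclidean space extends to the whole space with the same constant, by Kirszbraun's theorem. If the subset is invariant and the map is equivariant, averaging over the group makes the extension equivariant.

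On the set of $(U,V,z)$ defined by (C1)–(C4), inequality (15) gives $\|T-T'\|^2\le\frac14\|z-z'\|^2+C\Delta_0^2$. Extend $T$ with respect to the corresponding weighted Euclidean norm. Then compose it with the projection onto the invariant convex set

$$\|E_1\|_F,\|E_2\|_F\le C\gamma^{3/2}\sqrt r,\qquad\|N\|_F\le\sqrt r/2,\qquad N=P_\Omega N. \tag{17}$$

By Lemma 6(c), the resulting map $\tilde T$ agrees with $T$ under (C1)–(C4). Put $z_0=0$ and $z_{j+1}=\tilde T(z_j)$. Since $\tilde T$ is $\frac12$-Lipschitz in $z$, all the $z_j$ are admissible with the same constant. Define $z^\ell_j$ in the same way from $T^\ell$, choosing the extension as a function of $\Omega^\ell$ alone.

Let $\ell$ be a row and let $\mathcal I$ be the set of columns sampled in it. Take the $E_2$-component of $z_j^\ell$, and let $a_k$ be $r^{-1}$ times the mean over $(U,V)$ of the squared norm of its $k$th row. Then $a_k\le C/n$ and $\sum_ka_k\le C\gamma^3$, and the $a_k$ are independent of $\mathcal I$. Chernoff's inequality gives

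$$\sum_{k\in\mathcal I}a_k\le C(p\gamma^3+n^{-1}\ln n)\le Cp\gamma^3 .$$

By Lemma 8(i), with high probability,

$$\|(E_2(z_j^\ell))_{\mathcal I}\|_2\le C\gamma^{3/2}\sqrt p . \tag{18}$$

The same holds for columns and $E_1$.

Next, extend the maps $\beta\Sigma$ and $P_1,P_2,P_3$ of Lemma 6 equivariantly from the sets on which they are Lipschitz. Composed with $z_j$, they become admissible. We work on the event that $\Omega$ is regular, that Lemma 7 holds, and that (18) and Lemma 8 hold for all these functions, all $\ell$ and all $j\le\lceil3\log_2n\rceil$. It has probability at least $1-n^{-20}$.

We show by induction that $z_j$ satisfies the halved conditions and that

$$\|z_j-z_j^\ell\|\le C\gamma^{3/2}\sqrt p\quad\text{for all }\ell. \tag{19}$$

For $j=0$, (19) is trivial. Suppose that both claims hold for $j-1$. Then $z_{j-1}$ also satisfies the conditions for $T^\ell$, because the only change in $\Xi$ is that line $\ell$ is set to zero. That line has norm at most $\gamma$. Suppose that $\ell$ is a row, the other case being symmetric, and compare $T$ with $T^\ell$ at $z_{j-1}$.

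- The first components differ by one row of $E_1(z_j)$, which has norm at most $C\omega\sqrt p$.
- The second components differ by the outer product of a row of $\Xi$ and a row of $F(U^TF)^{-1}$, which has norm at most $C\gamma\omega\sqrt p$.
- The third components differ by at most $C\nu^{-1}\gamma^3=C\gamma^{3/2}\sqrt p$.

Thus $\|z_j-z_j^\ell\|\le\frac12\|z_{j-1}-z_{j-1}^\ell\|+C\gamma^{3/2}\sqrt p$, which gives (19) with a constant independent of $j$.

It remains to deduce the halved conditions for $z_j$, $j\ge0$, from (19). By (18), (19), and Lemma 8(i) combined with (17), we have $|E_1|,|E_2|\le C\gamma^{3/2}$. This gives (C2). Hence $\beta\Sigma$ agrees with its extension. Its normalized trace is one, so Lemma 8(ii) gives $\|\beta\Sigma-I\|_2\le C\omega\sqrt p$, and (C3) follows. Now the $P_i$ agree with their extensions. Lemma 8(iii) and (iv) give

$$\|\Xi\|_2\le C\omega+C\nu\sqrt p\le C\gamma^{3/2},$$

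and (C4) follows. For small $\gamma$ each of these bounds is less than half of the required one.

Finally, $\|z_{j+1}-z_j\|\le2^{-j}\sqrt r$, so we may take $z^\circ=z_j$ with $j=\lceil3\log_2n\rceil$. $\square$

**Theorem 1** *Assume (7). With probability at least $1-n^{-15}$ there is $\theta_*\in[\frac14,\frac34]$ with the following property. For every $\theta_0\in[0,1]$ there is a holomorphic function $Y(\theta,R)$, supported on $\Omega$ and satisfying $\|Y\|_2\le C$, on the domain*

$$|\theta-\theta_0|<\rho(\theta_0):=c_2\big(|\theta_0-\theta_*|+\sqrt p\big),\qquad\|R\|_F<n^{-2},$$

*where $c_2\in(0,1)$ is an absolute constant. For real $\theta\in[0,1)$ and real $R$ it is the strictly feasible solution of (3) with $e=2\theta R$. For $\theta>0$ this solution has the form given in Lemma 5.*

*Proof* Apply Lemma 9 at all points of an $\frac12n^{-2}$-net of $\mathcal D$ with $O(n^4)$ elements. Let $x\in\mathcal D$ be within $n^{-2}$ of a net point, let $z^\circ$ be the corresponding approximate fixed point, and let $\|R\|_F<n^{-2}$.

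Since $p\ge1/n$, Lemma 6(a),(b) shows that (C2), (C3) and (C4) hold in turn on the ball $\|z-z^\circ\|\le1/n$. By (15), $T$ is a contraction of this ball into itself. Its fixed point is a uniform limit of holomorphic functions of $(x,R)$.

By (15) again, there is at most one fixed point satisfying (C1)–(C4). So the local solutions form one holomorphic function $z(x,R)$ for $x\in\mathcal D$. By uniqueness and complex conjugation, it is real for real arguments.

Inequality (15) gives $\|\partial_xz\|\le C\gamma^{1/2}\sqrt r$, and hence $|\partial_x\beta|\le C\gamma^{1/2}$ by Lemma 6(a). The function $\Theta(x,R)=\beta x/(1-x+\beta x)$ therefore satisfies

$$\partial_x\Theta=\frac{\beta+x(1-x)\partial_x\beta}{(1+(\beta-1)x)^2},\qquad|\partial_x\Theta-1|\le\tfrac14 .$$

Similarly $|\Theta(x,R)-\Theta(x,0)|\le C\gamma^{-3/2}n^{-2}$. In particular, $\Theta(\cdot,0)$ is an increasing bijection of $[0,1]$.

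Put $\theta_*=\Theta(\frac12,0)$ and write $\theta_0=\Theta(x_0,0)$. Then $\varrho(x_0)\ge\frac12(|\theta_0-\theta_*|+\sqrt p)$. For $|\theta-\theta_0|<c_1\varrho(x_0)/4$, the map $x\mapsto x-\Theta(x,R)+\theta$ is a contraction of the disc $|x-x_0|\le c_1\varrho(x_0)/2$. Its fixed point $x(\theta,R)$ is holomorphic. It lies in $[0,1)$ when $R$ is real and $\theta\in[0,1)$.

Substitute $x(\theta,R)$ into (12) and apply Lemma 5. For $\theta=0$ we have $x=0$ and $Y=0$. $\square$

## 5 Iteration complexity in the random model

**Theorem 2** *There is an absolute constant $C_0$ with the following property. In the random model with $m\ge C_0n(r+\ln^3n)$, with probability at least $1-n^{-10}$, Algorithm 1 stops after*

$$O\big(\ln(2n^2/m)\big)$$

*iterations, for every $\epsilon\in(0,1]$ and every choice of inexact solutions at Line 3. The final pair $(X,y)$ of Lemma 1 is feasible with gap at most $\epsilon$, and the upper right block $\bar X$ of $X$ satisfies $\|\bar X-B\|_2\le\epsilon$.*

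*Proof* Choose $C_0$ so that (7) holds. Under independent sampling the most likely value of $|\Omega|$ is $m$, and it has probability at least $1/(n^2+1)$. Conditioning on this value gives the random model. Theorem 1 therefore holds in that model with probability at least $1-n^{-12}$.

We apply Lemma 2 to

$$y(\xi)=Y\Big(\theta+\alpha\xi,\ \frac{e(\xi)}{2(\theta+\alpha\xi)}\Big),$$

which has norm at most $C\sqrt n\le2n$ wherever it is defined.

At $\theta=0$ we have $e(0)=0$, so the second argument is a polynomial. If $c_2/20\le\alpha\le c_2/10$, this polynomial is bounded by $C\eta<n^{-2}$ on $|\xi|\le2$, and $2\alpha<\rho(0)$. Such a trial is accepted. Since the trial steps start from $\theta_f\ge3/4$ and are halved, the first accepted step has length at least $c_2/20$.

From then on $\theta\ge c_2/20$. If $\alpha\le a(\theta):=\rho(\theta)/200$, then $|\theta+\alpha\xi|\ge c_2/20-c_2/50$ on $|\xi|\le2$. The second argument is again bounded by $C\eta$, and the trial is accepted. Lemma 3 now bounds the number of iterations by a constant times

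$$\int_0^1\frac{d\theta}{|\theta-\theta_*|+\sqrt p}+\ln\frac2{\sqrt p}=O\Big(\ln\frac2p\Big).$$

At termination $\bar X=\mu(Y+g(Y)-\frac12e)$. By (14), $\|\bar X-B\|_2\le C\mu/p\le C\epsilon/d\le\epsilon$. $\square$

## 6 Matrix-free implementation

As in [5], we assume that systems with $S$ can be solved and that its definiteness can be tested, for instance by a Cholesky factorization. A product with $M$ can be accumulated from one column of $S^{-1}(\mathcal A^Tv)S^{-1}$ at a time. Recurrence (5) also acts on each column separately, so the right-hand sides (6) can be accumulated in the same way. Apart from the solver for $S$, the method with unpreconditioned CG thus stores $O(Km)$ numbers.

The partial Cholesky preconditioner [4,12] eliminates a set $\Omega_1\subset\Omega$ of pivots exactly and replaces the remaining Schur complement $M_1$ by its diagonal. The eigenvalues of the preconditioned matrix are one and those of $\operatorname{diag}(M_1)^{-1}M_1$.

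The separation of the spectrum of $M$ into a few scales near a solution is well known and underlies the preconditioners of [8,22,24]. In the random model it holds along the whole path, with constants independent of the dimension. The polynomial used below follows the usual analysis of CG for clustered spectra [1].

**Theorem 3** *Under the assumptions of Theorem 2, with probability at least $1-n^{-10}$, the following holds at every iterate of Algorithm 1.*

*(i) There are three numbers such that each eigenvalue of $M$ is within an absolute constant factor of one of them. In exact arithmetic, CG solves each system at Line 3 in $O(\ln^3(n/\epsilon))$ steps. The whole run therefore takes $O(\ln(2n^2/m)\ln^4(n/\epsilon))$ products with Schur complement matrices.*

*(ii) Fix $\tau\in(0,1)$ and let $C_0$ be sufficiently large in terms of $\tau$. Choose $\Omega_1$ once, by keeping each element of $\Omega$ independently with probability $\tau$. Then the preconditioned matrix has condition number $O(\tau^{-2})$, and in exact arithmetic each system takes $O(\tau^{-1}\ln(n/\epsilon))$ preconditioned CG steps.*

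*Proof* At $y=0$ we have $M=2I$. Every other iterate has $\theta\ge c_2/20$ and $\|e\|\le\eta$, so it has the form (13). Put $s=1-\chi(x)$. By (C3) and (8), all singular values $\sigma$ of $\Sigma_Y$ satisfy $1-\sigma\asymp s$.

Rotate the columns of $G$ so that $\Sigma_Y$ is symmetric positive definite, and put $J=2^{-1/2}(F^T\ G^T)^T$. Since $\|Z\|_2\le C\gamma$, we have $S^{-1}\asymp I+s^{-1}JJ^T$ in the semidefinite order.

Let $\mathcal T$ be the space of matrices $FP^T+QG^T$, and let $\mathcal T_0\subset\mathcal T$ consist of the matrices $FDG^T$ with $D$ symmetric. Write $P_{\mathcal T}$ and $P_{\mathcal T_0}$ for the orthogonal projections onto them. The expression $\operatorname{trace}(S^{-1}(\mathcal A^Tv)S^{-1}(\mathcal A^Tv))$ is monotone in $S^{-1}$, so

$$v^TMv\asymp\|v\|^2+s^{-1}\|P_{\mathcal T}v\|_F^2+s^{-2}\|P_{\mathcal T_0}v\|_F^2 . \tag{20}$$

Every $H\in\mathcal T$ has a representation with $\|P\|_F^2+\|Q\|_F^2=\|H\|_F^2$. Dropping the terms $\kappa E_1$ and $\kappa E_2$ from $F$ and $G$ gives a matrix $H_0=U\tilde P^T+\tilde QV^T$. By (C2) and (10),

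$$\|H-H_0\|_F\le C\gamma\|H\|_F,\qquad\|P_\Omega(H-H_0)\|_F\le C\gamma\sqrt p\|H\|_F . \tag{21}$$

By (C1),

$$\big|p^{-1}\|P_\Omega H_0\|_F^2-\|H_0\|_F^2\big|=|H_0\bullet(W\circ H_0)|\le C\gamma^2\|H\|_F^2 .$$

Hence $\|P_\Omega H\|_F^2\asymp p\|H\|_F^2$ on $\mathcal T$.

(i) Let $\Pi_1$ and $\Pi_0$ be the orthogonal projections onto the nested spaces $P_\Omega\mathcal T\supset P_\Omega\mathcal T_0$. The last estimate turns (20) into

$$M\asymp I+(p/s)\Pi_1+(p/s^2)\Pi_0 .$$

The matrix on the right has at most three distinct eigenvalues. By the minimax principle, the spectrum of $M$ lies in intervals $[u_j/C,u_j]$ with $u_1\le u_2\le u_3$. By (4), both $u_3/u_1$ and the condition number of $M$ are at most $2^K$.

Consider the polynomial $\prod_{j=1}^3(1-\lambda/u_j)^{k_j}$ with $k_j=(C'K)^j$. On the $j$th interval its modulus is at most $(1-1/C)^{k_j}\prod_{i<j}2^{Kk_i}$. For a large enough integer $C'$ this is at most $2^{-5K}$. Since $\|f_k\|\le2^K$ and $4^{-k}\eta\ge2^{-3K}$, CG started from zero reaches the tolerance in $O(K^3)$ steps.

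(ii) Take $\gamma\le c\sqrt\tau$. Before conditioning on $|\Omega|=m$, each position belongs to $\Omega_1$ independently with probability $\tau p$. Lemma 7 applied to $\Omega_1$, together with (21), gives

$$\|P_{\Omega_1}H\|_F\ge\tfrac12\sqrt{\tau p}\,\|H\|_F,\qquad H\in\mathcal T .$$

Let $v$ be supported on $\Omega\setminus\Omega_1$. Then $\|P_{\mathcal T}v\|_F\le C\sqrt p\|v\|$. Hence there is $u$ supported on $\Omega_1$ with $P_{\mathcal T}(u+v)=0$ and $\|u\|\le C\tau^{-1/2}\|v\|$.

Now $v^TM_1v$ is the minimum of $(u+v)^TM(u+v)$ over all $u$ supported on $\Omega_1$. So (20) yields $cI\preceq M_1\preceq C\tau^{-1}I$. The diagonal of $M_1$ obeys the same bounds, and the preconditioned eigenvalues lie in $[c\tau,C/\tau]$. The standard estimate for CG completes the proof. $\square$

## 7 Conclusions

On matrix completion problems with Gaussian factors and at least $C_0n(r+\ln^3n)$ uniformly sampled entries, a higher-order dual barrier method needs, with high probability, only $O(\ln(2n^2/m))$ Schur complement matrices and polylogarithmically many products with them. The factor $\sqrt n$ of the general theory disappears because the central path extends analytically to a wide complex region. This region narrows, to a width of order $\sqrt p$, only near the point where the $r$ small eigenvalues of $S$ separate from the others.

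The analysis has limits. It is carried out in exact arithmetic, and the constant $C_0$ is not optimized, so the particular sampling ratio used in [5] is not covered. It applies to higher-order steps and random pivots, rather than to the plain Newton steps and greedy pivots of [5]. It also relies on the nonzero singular values of $B$ being close to each other, as they are for Gaussian factors in this range of ranks. General spectra and maximum cut problems remain open.
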